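\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bk}{\mathbf k}
\newcommand{\bx}{\mathbf x}
\newcommand{\bs}{\mathbf s}
\newcommand{\bW}{\mathbf W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Sampling recovery on classes with a structural condition
for systems bounded in $L_q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solodov and Temlyakov proved that for every uniformly bounded Riesz system
$\Psi$ the class $\bW^{a,b}_{A_\beta}(\Psi)$ can be recovered in $L_p$,
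$2\le p<\infty$, from $m$ function values with error $m^{1-1/p-1/\beta-a}$,
up to logarithmic factors. We study how far uniform boundedness can be relaxed.
Let the system be bounded only in $L_q$, where $p\le q<\infty$ and $q>1/a$,
and put $q_*=2+(2/\beta-1)/a$. Their error bound remains valid for $q>q_*$,
and up to logarithmic factors for $q=q_*$. For $q<q_*$ it fails by a power of
$m$, even for an orthonormal basis that is an arbitrarily small $L_q$
perturbation of the trigonometric system. Under the further restriction
$q\ge 1+1/(a\beta)$, which is automatic for $a\ge1/\beta$, we find, up to
logarithmic factors, the worst error over all orthonormal systems whose $L_q$
norms are bounded by a sufficiently large constant. For $q<q_*$ the exponent
changes its form at $a=1/2$.
\end{abstract}

{\it Keywords and phrases}: Sampling recovery, lower bounds, unbounded systems,
change of density, hyperbolic cross.

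{\it MSC classification:} Primary 41A46; Secondary 41A25, 42C05, 65J05.

\section{Introduction}\label{I}

We continue the line of research of the recent papers \cite{ST}, \cite{GT},
and \cite{DRT}; the survey \cite{DT} describes its background. Our aim is to
find out to what extent the main theorem of Solodov and Temlyakov \cite{ST}
depends on the uniform boundedness of the system. In this section we recall
that theorem and state our results. Further notation is collected in
Section~\ref{DN}.

Positive constants may depend on the fixed parameters
($a,b,\beta,p,q,d$ and the constants in the conditions on the system), but not
on $m$, $v$, or a particular function. We write $x\ll y$ for $x\le Cy$ and
$x\asymp y$ for $x\ll y\ll x$. When logarithmic factors are ignored, we write
\[
x\lesssim y\quad\text{for}\quad x\le C(\log 2m)^C y,
\qquad x\approx y\quad\text{for}\quad x\lesssim y\lesssim x .
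\]

Let $\Omega\subset\mathbb R^d$ be a compact set with a probability measure $\mu$.
The error of optimal sampling recovery of a class $\mathbf F$ is
\[
\varrho_m^o(\mathbf F,L_p):=\inf_{\xi^1,\dots,\xi^m}\
\inf_{\mathcal M:\,\mathbb C^m\to L_p}\ \sup_{f\in\mathbf F}
\|f-\mathcal M(f(\xi^1),\dots,f(\xi^m))\|_p .
\]
For $j=0,1,\dots$ put $\bar j:=\max(j,1)$ and consider the hyperbolic layer
\[
\Delta_j:=\bigcup_{\bs\in\mathbb N_0^d,\ \|\bs\|_1=j}
\{\bk\in\mathbb Z^d:\ [2^{s_i-1}]\le|k_i|<2^{s_i},\ i=1,\dots,d\}.
\]
Let $\Psi=\{\psi_\bk\}_{\bk\in\mathbb Z^d}$ be a system of continuous functions
on $\Omega$. Throughout the paper $a>0$, $b\in\mathbb R$, $0<\beta\le1$. The class
$\bW(\Psi):=\bW^{a,b}_{A_\beta}(\Psi)$ consists of the functions
$f=\sum_\bk c_\bk\psi_\bk$ with
\begin{equation}\label{class}
\Big(\sum_{\bk\in\Delta_j}|c_\bk|^\beta\Big)^{1/\beta}\le
\alpha_j:=2^{-aj}\,\bar j^{\,(d-1)b},\qquad j=0,1,\dots
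\end{equation}

\begin{Theorem}[{\cite[Theorem 1.2]{ST}}]\label{T0}
Let $\Psi$ be a Riesz system in $L_2(\Omega,\mu)$ with $|\psi_\bk|\le1$, and let
$2\le p<\infty$. Then for $v\in\mathbb N$ and $m\ge Cv(\log 2v)^4$
\begin{equation}\label{STb}
\varrho_m^o(\bW(\Psi),L_p)\ll v^{1-1/p-1/\beta-a}(\log 2v)^{(d-1)(a+b)} .
\end{equation}
\end{Theorem}

For the trigonometric system the power of $v$ is sharp
\cite[Theorem 5.1 and (5.8)]{GT}. The sparse approximation estimate behind
Theorem~\ref{T0}, namely \cite[Theorem 5.1]{ST}, uses only the boundedness of
the norms $\|\psi_\bk\|_p$. It is therefore natural to ask whether \eqref{STb}
survives under the integral condition
\begin{equation}\label{Lq}
\|\psi_\bk\|_q\le B,\qquad \bk\in\mathbb Z^d ,
\end{equation}
with a finite $q\ge p$. We always assume $aq>1$. This guarantees that all series
from the class converge on a common set of full measure (see Section~\ref{DN}).
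Denote
\[
\theta:=\frac1\beta-\frac12,\qquad \sigma:=a+\theta,\qquad
q_*:=\frac{2\sigma}{a}=2+\frac{2/\beta-1}{a},\qquad
\omega:=\frac{2\sigma}{q}-a .
\]
The exponent in \eqref{STb} equals $1/2-1/p-\sigma$, and $\omega>0$ exactly when
$q<q_*$. Our first result is an example.

\begin{Theorem}\label{T1}
Let $2<q<\infty$ and $0<\varepsilon<1$. There is an orthonormal basis $\Psi$ of
$L_2(\mathbb T^d)$, consisting of continuous functions, such that
\[
\|\psi_\bk-e^{\ii(\bk,\cdot)}\|_q\le\varepsilon,\qquad\bk\in\mathbb Z^d,
\]
and for all $a>1/q$, $b\in\mathbb R$, $\beta\in(0,1]$, and $2\le p\le q$
\[
\varrho_m^o(\bW(\Psi),L_p)\gg
m^{\omega}\,m^{1-1/p-1/\beta-a}(\log 2m)^{(d-1)(a+b)} .
\]
\end{Theorem}

The second result says that no such loss is possible above $q_*$. Of the two
Riesz inequalities we need only the lower one: for all finite sums
\begin{equation}\label{Bes}
\sum|c_\bk|^2\le K_0\Big\|\sum c_\bk\psi_\bk\Big\|_2^2 .
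\end{equation}

\begin{Theorem}\label{T2}
Let $q_*<q<\infty$, $2\le p\le q$, and let $\Psi$ satisfy \eqref{Lq} and
\eqref{Bes}. Then \eqref{STb} holds for $v\in\mathbb N$ and
$m\ge Cv(\log 2v)^3$.
\end{Theorem}

\begin{Corollary}\label{C1}
Let $2\le p\le q<\infty$ and $aq>1$. The bound
$\varrho_m^o(\bW(\Psi),L_p)\lesssim m^{1-1/p-1/\beta-a}$ holds for all Riesz
systems bounded in $L_q$ if and only if $q\ge q_*$.
\end{Corollary}

Our main result gives the exact size of the loss below $q_*$. Let
\[
R_m(q,B)_p:=\sup\varrho_m^o(\bW(\Psi),L_p(\Omega,\mu)),
\]
where the supremum is over all $(\Omega,\mu)$ and all orthonormal systems
satisfying \eqref{Lq}. For $2\le q\le q_*$ define
\begin{equation}\label{gam}
\gamma:=\frac{\sigma+1/2-1/q}{\sigma+1/2-1/q+\omega\,(1/(2a)-1)_+},
\qquad x_+:=\max(x,0).
\end{equation}
Thus $\gamma=1$ if $a\ge1/2$ or $q=q_*$, and $0<\gamma<1$ otherwise.

\begin{Theorem}\label{T3}
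Let $2\le p\le q\le q_*$ and $q\ge1+1/(a\beta)$. There is $B_0(q)$ such that for
$B\ge B_0(q)$
\[
R_m(q,B)_p\approx m^{\gamma(1-1/p-1/\beta-a+\omega)} .
\]
If $\gamma=1$, this is true for every $B>1$.
\end{Theorem}

For $q>q_*$ and $B\ge1$, Theorem~\ref{T2} and the trigonometric system give
$R_m(q,B)_p\approx m^{1-1/p-1/\beta-a}$. Hence for $a\ge1/\beta$ the exponent is
now known for all $2\le p\le q<\infty$. For instance, if $a=\beta=1$ and $B>1$,
then
\[
R_m(q,B)_2\approx m^{-\min(5/2-3/q,\ 3/2)},\qquad 2\le q<\infty .
\]
In $L_2$ the error of recovery from $m$ arbitrary linear functionals is the same
for all orthonormal systems, so it is $\lesssim m^{-\sigma}$ by
Theorem~\ref{T0}. The loss in $L_2$ is therefore caused entirely by the
restriction to function values.

These results have three limitations. Our upper bounds are attained by taking any
member of the class that fits the data; unlike \cite{ST}, we make no claim about
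a greedy algorithm. The logarithmic factors in Theorem~\ref{T3} are not
determined. In the range $1/a<q<1+1/(a\beta)$, $q>2$, we have only the lower
bounds of Section~\ref{L} and the upper bound of Proposition~\ref{P2}, and the
exact exponent is left open.

\section{Historical remarks}\label{H}

Sparse recovery entered the study of $\varrho_m^o$ through the papers of Jahn,
T.~Ullrich, and Voigtlaender \cite{JUV} and of Dai and Temlyakov \cite{DT1}.
For uniformly bounded systems, recent progress concerns logarithmic factors.
We mention the restricted isometry estimate of Burstein, Iosevich, and Krause
\cite{BIK} and the lower bounds through Gelfand numbers of Moeller \cite{Mo}.

Several ways of treating unbounded systems are known. Rauhut and Ward \cite{RW}
use weights that dominate the norms $\|\psi_\bk\|_\infty$. Lecu\'e and Mendelson
\cite{LM} assume control of about $\log N$ moments, where $N$ is the size of the
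dictionary, together with a small-ball condition. Adcock, Cardenas, Dexter, and
Moraga \cite{ACDM} sample from a density proportional to
$\max_\bk|\psi_\bk|^2$. The work closest to ours is that of Dai, Ran, and
Temlyakov \cite[Theorems 1.4 and 5.5]{DRT}. They obtain a bound of the form
\eqref{STb} from $Cv(\log2v)^3$ points, assuming \eqref{Bes} and
$\sup_\bk|\psi_\bk|\in L_p$. Condition \eqref{Lq} provides no such majorant.
Moreover, under \eqref{Lq} universal discretization with $v(\log 2v)^C$ points,
which is the basis of both \cite{ST} and \cite{DRT}, can be impossible
(Remark~\ref{R1}). A gap between function values and general linear functionals
is known for Hilbert classes whose widths are not square summable \cite{HNV}.
In Theorem~\ref{T1} such a gap occurs for arbitrarily large $a$.

Our proofs borrow the following ideas. The sampling density is an $L_q$ version
of the density of Krieg and M.~Ullrich \cite{KU}. Maurey's empirical method was
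applied to level sets of sparse polynomials by Bourgain \cite{Bo} and by Haviv and
Regev \cite{HR}; we combine it with the standard median-of-means device. The
halving argument in Lemma~\ref{net} is a form of the entropy extrapolation used
in \cite{BLM} and \cite{DT2}. The other known tools are listed in
Section~\ref{K}.

\section{Some definitions and notations}\label{DN}

By $z'$ we denote the exponent conjugate to $z$. For a vector, $\|c\|_z$ is its
$\ell_z$ (quasi)norm, and $c^{(j)}$ is its restriction to $\Delta_j$. For a
function, $\|f\|_z$ is the norm in $L_z(\mu)$ and $\|f\|_{z,\nu}$ is the norm in
$L_z(\nu)$. The torus carries the normalized Lebesgue measure. Logarithms are
natural. Put $N_j:=|\Delta_j|$. Then
\begin{equation}\label{Nj}
2^j\le N_j\asymp2^j\,\bar j^{\,d-1},\qquad
\alpha_j\asymp N_j^{-a}\,\bar j^{\,(d-1)(a+b)} .
\end{equation}

Under \eqref{Lq} the series defining $\bW(\Psi)$ converge absolutely in $L_q$,
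and under \eqref{Bes} their coefficients are unique. All these series also
converge absolutely at every point of
\[
\Omega_0:=\Big\{\bx:\ \sum_j\alpha_j\max_{\bk\in\Delta_j}|\psi_\bk(\bx)|<\infty\Big\}.
\]
The $L_q$ norm of the maximum is at most $BN_j^{1/q}$, so $\mu(\Omega_0)=1$ when
$aq>1$. In the definition of $\varrho_m^o$ the points are taken from $\Omega_0$.
In all our examples $\Omega_0=\Omega$, and the lower bounds use only finite sums.

Put $\tau:=1/(aq)\in(0,1)$. The definitions give
\begin{equation}\label{id1}
2\sigma\tau-1=\frac\omega a,\qquad
\tau\theta=\frac12-\frac1q+\frac{\omega}{2a}.
\end{equation}
For $a\le1/2$ the denominator in \eqref{gam} therefore equals
$\sigma-\omega+\tau\theta$, and $M=m^\gamma$ is the solution of
\begin{equation}\label{id2}
M^{\sigma-\omega-1/2}=m^{\sigma(1-\tau)}(m/M)^{1/2+\tau\theta}.
\end{equation}

\section{Some known results}\label{K}

The class $\bW=\bW(\Psi)$ is symmetric and $\bW-\bW\subset2^{1/\beta}\bW$. This
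gives the standard inequalities (see \cite{TWW})
\begin{equation}\label{rad}
d_m^0\le\varrho_m^o(\bW,L_p)\le2^{1/\beta}d_m^0,\qquad
d_m^0:=\inf_{\xi}\ \sup_{f\in\bW,\ f(\xi^1)=\dots=f(\xi^m)=0}\|f\|_p .
\end{equation}

We use two forms of Chernoff's bound. If $\Sigma$ is a sum of independent random
variables with values in $[0,1]$, then
\begin{equation}\label{Ch}
\mathbb P\{\Sigma\le\mathbb E\Sigma/2\}\le\exp(-\mathbb E\Sigma/8),\qquad
\mathbb P\{\Sigma\ge2\mathbb E\Sigma+y\}\le\exp(-y).
\end{equation}

The first part of the next lemma is concentration on the sphere
\cite[Theorem 5.1.4]{Ve}. The second is the restricted isometry property of a
random projection (\cite[Theorem 5.2]{BDDW} with \cite[Lemma 5.3.2]{Ve}).

\begin{Lemma}\label{orth}
Let $O$ be a Haar distributed orthogonal $n\times n$ matrix. The following holds
with an absolute constant $C$.

{\rm(i)} If $x$ is a unit vector and $F$ is a function on the unit sphere with
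Lipschitz constant $\ell$, then
$\mathbb P\{F(Ox)>\mathbb EF(Ox)+y\}\le2\exp(-ny^2/(C\ell^2))$ for $y>0$.

{\rm(ii)} Let $Cm\log n\le m_1\le n$, and let $\Phi$ consist of $m_1$ fixed rows
of $\sqrt n\,O^T$. With probability at least $1-2\exp(-m_1/C)$ we have
$\|\Phi x\|_2\ge\frac12\sqrt{m_1}\|x\|_2$ for all $x\in\mathbb R^n$ with at most
$m$ nonzero coordinates.
\end{Lemma}

The last lemma is the dual form of Maurey's entropy estimate (see \cite{Ca}).
For completeness we include a proof, which follows the method of Zhang \cite{Zh}.

\begin{Lemma}\label{dual}
Let $2\le q<\infty$, $n\in\mathbb N$, and $\|h_l\|_q\le1$ for $l=1,\dots,N$. The
unit ball of $L_{q'}$ can be split into at most $(4N+1)^n$ parts so that for
$f_1,f_2$ in the same part
\[
\max_l\Big|\int(f_1-f_2)\overline{h_l}\,d\mu\Big|\le6\sqrt{q/n}.
\]
\end{Lemma}

\begin{proof}
Write $(f,y):=\operatorname{Re}\int f\bar y\,d\mu$ and $F(y):=\|y\|_q^2/2$. The
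inequality $F(y+z)+F(y-z)\le2F(y)+(q-1)\|z\|_q^2$ (see \cite{BCL}) and convexity
give $F(y+z)\le F(y)+(F'(y),z)+q\|z\|_q^2$. Let $\delta:=2\sqrt{q/n}$. Given $f$,
start from $y=0$. As long as $(f-F'(y),h)>\delta$ for some
$h\in\{\pm h_l,\pm\ii h_l\}$, replace $y$ by $y+\delta h/(2q)$. Each step lowers
$F(y)-(f,y)$ by at least $\delta^2/(4q)=1/n$. This quantity starts at $0$ and is
never below $-1/2$, so there are at most $n$ steps. Group the functions $f$
according to the final $y$. Within a group $|(f_1-f_2,h)|\le2\delta$ for all
such $h$.
\end{proof}

\section{New results: lower bounds}\label{L}

In the first example, sparse polynomials are peaks narrow enough to avoid all the
sample points.

\begin{proof}[Proof of Theorem \ref{T1}]
Write $e_\bk:=e^{\ii(\bk,\cdot)}$. Fix $A\ge1$ with
$\sqrt{2/A}+A^{-1/q}\le\varepsilon/2$ and put
\[
M_j:=[c_0N_j^{q/(2q-2)}],\qquad v_j:=\lceil AM_j^{1-2/q}\rceil .
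\]
For $j\ge2$ a fixed proportion of the vectors $\bk\in\Delta_j$ have even $k_1$.
Hence, if $c_0$ is small and $j\ge j_0$, then $M_j\ge1$ and $\Delta_j$ contains
disjoint sets $\Lambda_{j,i}$, $i=1,\dots,M_j$, each consisting of $v_j$ vectors
with even $k_1$. Let
\[
u_{j,i}:=v_j^{-1/2}\sum_{\bk\in\Lambda_{j,i}}e_\bk .
\]
Then $\|u_{j,i}\|_\infty\le v_j^{1/2}$ and $\|u_{j,i}\|_q\le v_j^{1/2-1/q}$.

Define $\chi_{j,i}(y):=\sqrt{2M_j}\,\sin(M_jy)\,e^{\ii\lambda_jy^2}$ for
$(i-1)\pi/M_j\le y\le i\pi/M_j$, and $\chi_{j,i}:=0$ on the rest of $[0,\pi]$.
Extend it by $\chi_{j,i}(y+\pi)=-\chi_{j,i}(y)$ and put
\[
h_{j,i}(\bx):=e^{\ii x_1}\chi_{j,i}(2^jx_1).
\]
These functions are continuous and $\|h_{j,i}\|_2=1$. For fixed $j$ the sets
$\{h_{j,i}\ne0\}$ are disjoint and have measure $1/M_j$. Consequently
\begin{equation}\label{hn}
\|h_{j,i}\|_q\le\sqrt2\,M_j^{1/2-1/q},\qquad\|h_{j,i}\|_p\ge M_j^{1/2-1/p}.
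\end{equation}
The frequencies of $h_{j,i}$ have $k_1=1+2^jl$ with odd $l$. These numbers are odd
and determine $j$. Therefore all the $u_{j,i}$ and $h_{j,i}$ together form an
orthonormal system. By van der Corput's lemma \cite[Ch.~VIII, \S1.2]{St}, all
Fourier coefficients of $\chi_{j,i}$ are bounded by $C(M_j)\lambda_j^{-1/2}$. We
choose $\lambda_j$ so large that
\begin{equation}\label{sm}
\sum_{j,i}\|h_{j,i}-u_{j,i}\|_\infty\,
\sup_\bk|\langle e_\bk,h_{j,i}\rangle|\le\varepsilon/2 .
\end{equation}

Let $U$ be the unitary operator that interchanges $u_{j,i}$ and $h_{j,i}$ for all
$j,i$ and is the identity on the orthogonal complement of these functions. Define
the orthonormal basis
\[
\psi_\bk:=Ue_\bk=e_\bk+\sum_{j,i}\langle e_\bk,u_{j,i}-h_{j,i}\rangle
(h_{j,i}-u_{j,i}).
\]
At most one of the numbers $\langle e_\bk,u_{j,i}\rangle$ is nonzero, and it
equals $v_j^{-1/2}$. By \eqref{hn} and \eqref{sm}, $\psi_\bk$ is continuous and
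\[
\|\psi_\bk-e_\bk\|_q\le\sqrt{2/A}+A^{-1/q}+\varepsilon/2\le\varepsilon .
\]
Also $\|\psi_\bk\|_\infty\ll N_j^{1/q}$ for $\bk\in\Delta_j$. So for $a>1/q$ the
series from $\bW(\Psi)$ converge uniformly.

We have $h_{j,i}=Uu_{j,i}=v_j^{-1/2}\sum_{\bk\in\Lambda_{j,i}}\psi_\bk$, whence
$\alpha_jv_j^{-\theta}h_{j,i}\in\bW(\Psi)$. Given $m$ points, take the least
$j\ge j_0$ with $M_j>m$. One of the $h_{j,i}$ vanishes at all the points. Since
$M_j\asymp m$, $v_j\asymp m^{1-2/q}$, and $N_j\asymp m^{2-2/q}$, relations
\eqref{rad}, \eqref{Nj}, and \eqref{hn} give
\[
\varrho_m^o\gg m^{-a(2-2/q)-\theta(1-2/q)+1/2-1/p}(\log2m)^{(d-1)(a+b)} .
\]
Finally, $a(2-2/q)+\theta(1-2/q)=\sigma-\omega$.
\end{proof}

\begin{Remark}\label{R1}
For this basis $\max_{\bk\in\Delta_j}|\psi_\bk|\ge v_j^{-1/2}\sum_i|h_{j,i}|-3$,
so the $L_2$ norm of the maximum grows like a power of $N_j$. Further, a set on
which no nonzero $v_j$-term polynomial with indices in $\Delta_j$ vanishes must
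have at least $M_j\asymp v_j^{q/(q-2)}$ points. Thus universal discretization,
with or without weights, loses a power for every finite $q$. Nevertheless,
Theorem~\ref{T2} applies to this basis when $q>q_*$.
\end{Remark}

For $a<1/2$ one can do better. We take a wider peak, which does contain sample
points, and cancel its values there by functions from a high layer. The system
in this construction depends on $m$.

\begin{Proposition}\label{P1}
Let $a<1/2$, $1/a<q<q_*$, $2\le p\le q$, and $B\ge B_0(q)$. Then
$R_m(q,B)_p\gtrsim m^{\gamma(1/2-1/p-\sigma+\omega)}$.
\end{Proposition}

\begin{proof}
Let $m$ be large. Put $M:=[m^\gamma]$, $k:=m/M$, and
$v:=\lceil M^{1-2/q}\rceil$. Let $K\asymp mM^{\theta/a}$ be a multiple of $M$, let
$n:=3K$, and let $m_1:=\lceil Cm\log n\rceil$ with $C$ from Lemma~\ref{orth}.
Since $\theta/a>1$, we have $K\ge\max(Mv,m_1,2m)$.

We work on $X:=\{1,\dots,n\}\times\{\pm1\}$ with the uniform probability measure.
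The words even and odd refer to the second variable. Split $X$ into $K$ sets
$I_z$, each a product of a triple and $\{\pm1\}$. Combine them into $M$ cells
$E_i$ of $K/M$ sets each. Let $P$ be the orthogonal projection in $\mathbb R^K$
that averages the coordinates belonging to each cell, and put
\[
\delta:=K^{1/q-1/2},\qquad Ax:=Px+\sqrt{1-\delta^2}\,(x-Px).
\]
For an orthogonal $n\times n$ matrix $O$, the functions
$r_l(y,\pm1):=\pm\sqrt n\,O_{yl}$, $l=1,\dots,n$, are odd and orthonormal. For
$S\subset\{1,\dots,K\}$ let $F_S:=\sum_{z\le K}(A\one_S)_zr_z$. We choose $O$ with
the following properties, where $Y\subset\{1,\dots,n\}$ and $S$ are arbitrary sets
of at most $m$ elements.
\begin{enumerate}
\item[(a)] $\|r_l\|_q\le C(q)$ for all $l$.
\item[(b)] $\sum_{y\in Y}|F_S(y,1)|^2\ll|S|\,m\log n$.
\item[(c)] For every $x\in\mathbb R^Y$ there is $H=\sum_{2K<l\le2K+m_1}t_lr_l$
with $H(y,1)=x_y$ on $Y$ and $\|t\|_2\le2m_1^{-1/2}\|x\|_2$.
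\end{enumerate}
A random $O$ has these properties with probability tending to $1$. For (a), apply
Lemma~\ref{orth}(i) to the function $n^{1/2-1/q}\|x\|_q$. Its mean is at most
$C\sqrt q$, and it exceeds the mean by $1$ with probability at most
$2\exp(-n^{2/q}/C)$. For (b), apply it to $\sqrt n\,\|x|_Y\|_2$, which has mean at
most $\sqrt m$ and Lipschitz constant $\sqrt n$. Here
$\|A\one_S\|_2^2\le|S|$, and there are at most $(n+1)^{2m}$ pairs $(Y,S)$.
Property (c) follows from Lemma~\ref{orth}(ii) by transposition.

The system consists of three families.

{\it First family.} Take disjoint sets $\Lambda_i\subset(K,2K]$, $i=1,\dots,M$,
of $v$ integers each. Let $h_i:=\sqrt M\one_{E_i}$ and
$u_i:=v^{-1/2}\sum_{l\in\Lambda_i}r_l$. Put
\[
\varphi_l:=r_l+v^{-1/2}(h_i-u_i),\qquad l\in\Lambda_i .
\]
As in the previous proof, these functions are orthonormal and
$h_i=v^{-1/2}\sum_{l\in\Lambda_i}\varphi_l$. Also $\|\varphi_l\|_q\le2C(q)+1$.

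{\it Second family.} The map
\[
\kappa(x):=\delta\sum_{z\le K}(x-Px)_z\sqrt K\one_{I_z}+\sum_{z\le K}(Ax)_zr_z
\]
is an isometry from $\mathbb R^K$ into $L_2(X)$. Its range is orthogonal to all
$h_i$ and to all $r_l$ with $l>K$. We take the images $\kappa_z$ of the $K$
coordinate vectors. For such a vector $\|x-Px\|_1\le2$ and $\|Ax\|_1=1$, so
$\|\kappa_z\|_q\le2+C(q)$.

{\it Third family.} These are the functions $r_l$, $2K<l\le2K+m_1$.

The union of the families is orthonormal. We place them in three different layers,
a family of size $N$ going to a layer $\Delta_j$ with $N\le2^j<8N$. For this layer
$\alpha_j\gtrsim N^{-a}$. To fill the remaining indices, pass to
$\Omega:=X\times[0,1]$, realized as a union of disjoint segments in
$\mathbb R^d$, and use the nonconstant exponentials of period $1$ in the last
variable. The three families do not depend on that variable, so we may regard
sample points as points of $X$.

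Let $m$ points be given. Some cell $E_i$ contains at most $k$ of them. Let $S$
consist of those $z$ for which $I_z$ lies in $E_i$ and contains a sample point,
and let $I_S:=\bigcup_{z\in S}I_z$. By (b), (c), and oddness, there is a
combination $H$ of the third family that agrees with $F_S$ at all sample points
and has $\|t\|_2\ll\sqrt k$. Put
\begin{align*}
f&:=\Big(1-\frac{|S|M}{K}\Big)\one_{E_i}-K^{-1/q}\sum_{z\in S}\kappa_z+K^{-1/q}H\\
&\phantom{:}=\one_{E_i\setminus I_S}-K^{-1/q}(F_S-H).
\end{align*}
The second expression shows that $f$ vanishes at the sample points and that its
even part is $\one_{E_i\setminus I_S}$. Hence
$\|f\|_p\ge(1/M-k/K)^{1/p}\ge(2M)^{-1/p}$.

For each family, multiply the $\ell_\beta$ quasinorm of the coefficients of $f$ by
$N^a$, where $N$ is the size of the family. By the first expression for $f$, the
three products are bounded, up to constants, by
\[
(Mv)^aM^{-1/2}v^\theta,\qquad K^{a-1/q}k^{1/\beta},\qquad
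m_1^{\sigma}K^{-1/q}k^{1/2}.
\]
The first is $\asymp M^{\sigma-\omega-1/2}$. Since
$K^a\asymp m^\sigma k^{-\theta}$, the other two are
$\lesssim m^{\sigma(1-\tau)}k^{1/2+\tau\theta}$, which is also
$\asymp M^{\sigma-\omega-1/2}$ by \eqref{id2}. So $\lambda f\in\bW(\Psi)$ for some
$\lambda\gtrsim M^{1/2-\sigma+\omega}$, and \eqref{rad} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T3}]
The hypotheses imply $aq>1$. If $\gamma<1$, use Proposition~\ref{P1}. If
$\gamma=1$ and $q>2$, use Theorem~\ref{T1} with $\varepsilon\le B-1$. If $q=2$,
then $p=2$, $a\ge1$, and the claimed order is $m^{-a}$. In this case take an
orthonormal system with disjoint supports. Then $\varrho_m^o\ge\alpha_j$ as soon
as $N_j>m$.
\end{proof}

\section{New results: upper bounds}\label{U}

In this section $2\le q<\infty$, $aq>1$, and $\Psi$ satisfies \eqref{Lq} and
\eqref{Bes}. The number $m$ is large, and $L:=\log m$. Constants depend on the
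system only through $B$ and $K_0$.

We begin with a change of density. For $\bk\in\Delta_j$ let
$w_\bk:=w_j:=N_j^{1/q}\delta_j$. The numbers $\delta_j$ will be chosen later, and
they will satisfy
\[
\sum_j\delta_j^{-q}\ll1,\qquad1\le\delta_j\ll m2^{\epsilon_0j}
\]
with a fixed $\epsilon_0\in(0,a-1/q)$. Put
\[
\Gamma:=\Big(1+\sum_\bk|\psi_\bk/w_\bk|^q\Big)^{1/q},\qquad
d\nu:=\frac{\Gamma^q\,d\mu}{\|\Gamma\|_q^q},\qquad
\phi_\bk:=\frac{\psi_\bk}{\Gamma}.
\]
Then $1\le\|\Gamma\|_q\ll1$. We work on the set
$\{\Gamma<\infty\}\subset\Omega_0$, which has full measure. Since $\Gamma\ge1$,
\begin{equation}\label{dens}
\sum_\bk|\phi_\bk/w_\bk|^q\le1,\qquad\|\phi_\bk\|_{q,\nu}\le B,\qquad
\|\Gamma g\|_z\ll\|g\|_{z,\nu}\quad(1\le z\le q).
\end{equation}
Let $\xi^1,\dots,\xi^m$ be independent points with distribution $\nu$. Let $\nu_m$
be their empirical measure, and $\nu_\xi:=(\nu+\nu_m)/2$.

Set $\zeta:=m^{-\sigma-1}$ and choose $J\ll L$ with
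$\sum_{j>J}w_j\alpha_j\le\zeta$. Let $Q:=\bigcup_{j\le J}\Delta_j$, and let $\cK$
be the set of $c\in\mathbb C^Q$ satisfying \eqref{class}. Write
$g_c:=\sum_{\bk\in Q}c_\bk\phi_\bk$. We call $c\in\cK$ {\it admissible} if
$|g_c(\xi^i)|\le\zeta$ for all $i$. If $f\in\bW(\Psi)$ and $c$ is the vector of
its coefficients in $Q$, then $|f/\Gamma-g_c|\le\zeta$. So $c$ is admissible
whenever $f$ vanishes at the $\xi^i$. By \eqref{rad} and \eqref{dens}, for every
realization of the points and $p\le q$,
\begin{equation}\label{red}
\varrho_m^o(\bW(\Psi),L_p)\ll\zeta+\sup_{c\ \text{admissible}}\|g_c\|_{p,\nu}.
\end{equation}
Also, by \eqref{Bes} and \eqref{dens},
\begin{equation}\label{Bes2}
\|c\|_2\ll\|g_c\|_{2,\nu},\qquad c\in\mathbb C^Q .
\end{equation}

For $0\ne e\in\mathbb C^Q$ and $q\le z<\infty$ define a norm and a probability
vector by
\[
Y_z(e):=\Big(\sum_{\bk\in Q}\big(w_\bk^{q/z}|e_\bk|\big)^{z'}\Big)^{1/z'},\qquad
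\pi^z_\bk:=\big(w_\bk^{q/z}|e_\bk|/Y_z(e)\big)^{z'} .
\]
For $e=0$ let $Y_z(e):=0$ and let $\pi^z$ be any probability vector. For a
probability vector $\pi$ that is positive on the support of $e$, put
\[
V_{e,\pi}:=\Big(\sum_{\bk\in Q}|e_\bk\phi_\bk|^2/\pi_\bk\Big)^{1/2}.
\]
Terms with $e_\bk=0$ are always omitted. By the Cauchy inequality
$|g_e|\le V_{e,\pi}$. Finally, we fix $T=m^C$ that exceeds $1/\zeta$, $|Q|$, all
$w_\bk$ with $\bk\in Q$, and all $Y_q(e)$ with $e\in\cK-\cK$. In particular,
$\|e\|_\infty\le T$ for these $e$.

\begin{Lemma}\label{hol}
At every point, for every $A\subset Q$ and $z\ge q$,
\[
\Big(\sum_{\bk\in A}\frac{|e_\bk\phi_\bk|^2}{\pi^z_\bk}\Big)^{1/2}\le
Y_z(e)\Big(\sum_{\bk\in A}\pi^z_\bk\Big)^{1/2-1/q}
\Big(\sum_{\bk\in A}\pi^z_\bk|\phi_\bk|^q\Big)^{1/q-1/z}.
\]
In particular, $|g_e|\le V_{e,\pi^q}\le Y_q(e)$.
\end{Lemma}

\begin{proof}
The term with index $\bk$ on the left equals
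\[
Y_z(e)^2\,(\pi^z_\bk)^{1-2/q}\,\big(\pi^z_\bk|\phi_\bk|^q\big)^{2/q-2/z}\,
\big(|\phi_\bk/w_\bk|^q\big)^{2/z}.
\]
The three exponents add up to $1$. Apply H\"older's inequality and \eqref{dens}.
\end{proof}

\begin{Lemma}\label{med}
For every $n\in\mathbb N$ there is a family $\cG_n$ of functions, not depending on
the sample, with $\log|\cG_n|\ll nL^2$ and the following property. Let
$e\in\cK-\cK$, let $\pi$ be as above, and let $U:=n^{-1/2}V_{e,\pi}+1/T$.

{\rm(i)} For every sample there is $G\in\cG_n$ with
$\nu_\xi\{|g_e-G|>22U\}\le1/T$.

{\rm(ii)} For $1\le u\le\log T$ there is $G\in\cG_n$ with
$\|g_e-G\|_{u,\nu}\le8\|U\|_{u,\nu}$.
\end{Lemma}

\begin{proof}
Consider the functions $h=n^{-1}\sum_{i\le n}z_i\phi_{\bk_i}$ with $\bk_i\in Q$,
$z_i\in T^{-2}(\mathbb Z+\ii\mathbb Z)$, and $|z_i|\le3T^2$. Let $\ell$ be the
least odd integer with $\ell\ge2\log T$. Let $\cG_n$ consist of the pointwise
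medians of $\ell$ such functions, taken separately for the real and imaginary
parts. Then $\log|\cG_n|\ll\ell n\log T\ll nL^2$.

Draw the $\bk_i$ independently from $\tilde\pi:=(\pi+1/|Q|)/2$, and let $z_i$ be a
nearest grid point to $e_{\bk_i}/\tilde\pi_{\bk_i}$. Before rounding, $h$ has mean
$g_e$ and variance at most $2V_{e,\pi}^2/n$. Rounding changes it by at most $1/T$.
So at each point $\mathbb E|h-g_e|^2\le2U^2$. Let $G$ be the median of $\ell$
independent copies of $h$. If $|G-g_e|>yU$, then at least half of the copies
satisfy $|h-g_e|>yU/\sqrt2$. For $y\ge4$ this has probability at most
$2^\ell(4/y^2)^{\ell/2}=(4/y)^\ell$. Therefore, with $z:=\log T\le\ell/2$,
\[
\mathbb E\,(|G-g_e|/U)^z\le2\cdot4^z\le8^z .
\]
By Fubini's theorem, for every probability measure $\nu'$ some $G\in\cG_n$
satisfies $\|(G-g_e)/U\|_{z,\nu'}\le8$. For (i), take $\nu'=\nu_\xi$ and use
Markov's inequality. For (ii), take $\nu'$ proportional to $U^u\nu$.
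\end{proof}

\begin{Lemma}\label{lev}
Fix a finite nonempty set $\cN\subset\cK$, $n\in\mathbb N$, and
$\lambda\ge\zeta$. With probability at least $1-1/T$, for all admissible $c$, all
$c^0\in\cN$, and all $\pi$,
\[
\nu\{|g_c|>89\lambda\}\ll\nu_\xi\{V_{c-c^0,\pi}>\lambda\sqrt n\}
+\frac{\log|\cN|+nL^2}{m}.
\]
\end{Lemma}

\begin{proof}
By \eqref{Ch} and the union bound, with the stated probability all the sets
$E=\{|g_{c^0}+G|>45\lambda\}$, $c^0\in\cN$, $G\in\cG_n$, satisfy
\[
\nu(E)\le2\nu_m(E)+8m^{-1}\log(T|\cN||\cG_n|).
\]
Take $G$ from Lemma~\ref{med}(i) for $e=c-c^0$, and let
\[
E':=\{V_{e,\pi}>\lambda\sqrt n\}\cup\{|g_e-G|>22U\}.
\]
Outside $E'$ we have $|g_c-g_{c^0}-G|\le44\lambda$. Hence
$\{|g_c|>89\lambda\}\subset E\cup E'$. Since $c$ is admissible, every sample point
in $E$ belongs to $E'$, so $\nu_m(E)\le\nu_m(E')$. The lemma follows.
\end{proof}

\begin{Lemma}\label{bas}
With probability at least $1/2$, all admissible $c$ satisfy
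\[
\|g_c\|_{p,\nu}\ll(L^3/m)^{1/p}\,Y_q(c)+\zeta,\qquad2\le p\le q .
\]
\end{Lemma}

\begin{proof}
Apply Lemma~\ref{lev} with $\cN=\{0\}$ to all pairs $\lambda=2^i\zeta\le T$,
$n=2^l\le2m$, where $i,l\ge0$. There are $\ll L^2$ such pairs. Let $Y:=Y_q(c)$.
For $Y/\sqrt m\le\lambda\le Y$ choose $n$ between $Y^2/\lambda^2$ and
$2Y^2/\lambda^2$. By Lemma~\ref{hol}, $V_{c,\pi^q}\le\lambda\sqrt n$ everywhere.
We obtain
\[
\nu\{|g_c|>y\}\ll\frac{L^2Y^2}{my^2},\qquad178\max(\zeta,Y/\sqrt m)\le y\le Y .
\]
Since $|g_c|\le Y$, integration against $py^{p-1}\,dy$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Here $aq>2\sigma>1$. The class is bounded in $L_p$ and $\varrho_m^o$ does not
increase with $m$. So we may assume that $v$ is large and
$m=\lceil C_0v(\log2v)^3\rceil\le v^2$. The constant $C_0\ge1$ is chosen below,
and the implied constants do not depend on it. We have $L^3v/m\le8/C_0$.

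Put $t_0:=(1/2-1/q)/\theta\in(0,1)$, so that $1/q'=(1-t_0)/2+t_0/\beta$. The
condition $q>q_*$ means that $at_0>1/q$. Fix
$0<\epsilon_0<\min(1/2,\,at_0-1/q)$. Let $j_0$ be the least index with
$N_{j_0}\ge v$, and take $\delta_j:=2^{\epsilon_0|j-j_0|}$. Denote
\[
\mathcal E:=v^{-\theta}\alpha_{j_0}\asymp v^{-\sigma}(\log2v)^{(d-1)(a+b)}\gg\zeta .
\]
For $c\in\cK$, H\"older's inequality gives
\[
\|c^{(j)}\|_{q'}\le N_j^{1/2-1/q}\|c\|_2,\qquad
\|c^{(j)}\|_{q'}\le\|c\|_2^{1-t_0}\alpha_j^{t_0}.
\]
Use the first bound for $j\le j_0$ and the second for $j>j_0$. By the choice of
$\epsilon_0$, both sums are dominated by their terms near $j_0$. Thus
\[
Y_q(c)\le\sum_jw_j\|c^{(j)}\|_{q'}\ll
\sqrt v\,\big(\|c\|_2+\|c\|_2^{1-t_0}\mathcal E^{t_0}\big)
\ll\sqrt v\,(\|c\|_2+\mathcal E).
\]
Take points as in Lemma~\ref{bas}. For admissible $c$, that lemma with $p=2$ and
\eqref{Bes2} yield $\|c\|_2\ll C_0^{-1/2}(\|c\|_2+\mathcal E)+\zeta$. For large
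$C_0$ this implies $\|c\|_2\ll\mathcal E$, and so $Y_q(c)\ll\sqrt v\,\mathcal E$.
Now Lemma~\ref{bas} gives $\|g_c\|_{p,\nu}\ll v^{1/2-1/p}\mathcal E$, and
\eqref{red} completes the proof.
\end{proof}

From now on $q\le q_*$ and $\delta_j:=\bar j$. Then $w_j\lesssim2^{j/q}$ and
$\alpha_j\lesssim2^{-aj}$ for $j\le J$.

\begin{Proposition}\label{P2}
Let $2\le p\le q\le q_*$, $aq>1$, and let $\Psi$ satisfy \eqref{Lq} and
\eqref{Bes}. Then $\varrho_m^o(\bW(\Psi),L_p)\lesssim m^{1/2-1/p-aq/2}$.
\end{Proposition}

\begin{proof}
By \eqref{id1}, $1/q'\le(1-\tau)/2+\tau/\beta$. Hence
$\|c^{(j)}\|_{q'}\le\|c\|_2^{1-\tau}\alpha_j^\tau$, and
$Y:=Y_q(c)\lesssim\|c\|_2^{1-\tau}$ for $c\in\cK$. For admissible $c$,
Lemma~\ref{bas} and \eqref{Bes2} give $Y\lesssim(m^{-1/2}Y+\zeta)^{1-\tau}$. So
either $Y\le m^{1/2}\zeta$ or $Y\lesssim m^{-(1-\tau)/(2\tau)}$. Since
$aq/2\le\sigma$, in both cases $Y\lesssim m^{1/2-aq/2}$. It remains to apply
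Lemma~\ref{bas} and \eqref{red}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Sufficiency follows from Theorem~\ref{T2} and, for $q=q_*$, from
Proposition~\ref{P2}. If $q<q_*$, apply Theorem~\ref{T1} with any exponent from
$(q,q_*)$ in place of $q$.
\end{proof}

Proposition~\ref{P2} also proves the upper bound in Theorem~\ref{T3} for $q=2$
and for $q=q_*$. In the rest of the paper $\Psi$ is orthonormal, $2<q<q_*$, and
$q\ge1+1/(a\beta)$. The additional idea is to estimate $g_c$ simultaneously in
$L_2$ and in a suitable $L_r$ with $r<2$. By orthonormality, the $L_r$ norm
controls the coefficients of those $\phi_\bk$ that are very large at individual
sample points.

Define the exponents
\begin{gather*}
\eta:=\frac1{2\sigma},\qquad\frac1u:=\frac1q-\frac1{q_*}=\eta\omega,\qquad
t:=\frac{2\sigma\tau-1}{1-\tau},\\
\frac1s:=\frac{1-t}2,\qquad\varkappa:=t\Big(\frac12-\frac1q\Big),\qquad
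\frac1r:=\frac12+\varkappa=\frac{1-t}2+\frac t{q'} .
\end{gather*}
We have $\eta<\tau$, $q<u<\infty$, and $t>0$. The condition $q\ge1+1/(a\beta)$ is
equivalent to $t\le1$. Thus $2<s\le\infty$ and $q'\le r<2$. The identities
\[
\frac1{q_*'}=\frac{1-\eta}2+\frac\eta\beta,\qquad
\frac1{q'}=\frac{1-\tau}s+\frac\tau\beta,\qquad
a\eta=\frac1{q_*},\qquad a\tau=\frac1q,
\]
and H\"older's inequality in each layer give, for $e\in\cK-\cK$,
\begin{equation}\label{YY}
Y_{q_*}(e)\lesssim\|e\|_2^{1-\eta},\qquad Y_q(e)\lesssim\|e\|_s^{1-\tau}.
\end{equation}
By Lemma~\ref{hol} with $z=q_*$ and $A=Q$, together with \eqref{dens},
\begin{equation}\label{Lu}
\|g_e\|_{u,\nu}\le\|V_{e,\pi^{q_*}}\|_{u,\nu}\ll Y_{q_*}(e)\lesssim\|e\|_2^{1-\eta}.
\end{equation}

Put
\[
M:=m^\gamma,\qquad D:=M^{\omega-\sigma},\qquad
Z:=m^{-\sigma+(\omega-\varkappa)_+},\qquad
D_\epsilon:=\min(D,Z\epsilon^{-\varkappa}).
\]
We claim that
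\begin{equation}\label{id3}
(DM^{-\varkappa})^{1-\tau}=DM^{1/2}=Z^{1-\tau}(m/M)^{-1/2-\tau\theta}.
\end{equation}
Indeed, \eqref{id1} gives $(1-\tau)\varkappa=\tau(\sigma-\omega)-1/2$, which is
the first equality. Next, $\varkappa-\omega=\omega q(1-2a)/(2aq-2)$. For
$a\ge1/2$ we thus have $M=m$ and $Z=DM^{-\varkappa}$, and the second equality
coincides with the first. For $a<1/2$ we have $Z=m^{-\sigma}$, and the second
equality is \eqref{id2}.

It follows from \eqref{id3} that $DM^{-\varkappa}\le Z$. For
$1/M\le\epsilon\le1$, both $D$ and $Z\epsilon^{-\varkappa}$ are at least
$m^{-\sigma}\epsilon^{-\omega}$. Hence
\begin{equation}\label{I1}
D_\epsilon\ge m^{-\sigma},\qquad D_\epsilon^{-\eta}\le m^{1/2}\epsilon^{1/u}.
\end{equation}
By \eqref{id1}, $\tau\theta\ge\varkappa$. So, for the same $\epsilon$,
\begin{equation}\label{I2}
Z^{1-\tau}(\epsilon m)^{-1/2-\tau\theta}=D\epsilon^{-1/2}(\epsilon M)^{-\tau\theta}
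\le D\epsilon^{-1/2}(\epsilon M)^{-\varkappa}\le D_\epsilon\epsilon^{-1/2}.
\end{equation}
For $X\ge1$ define the set
\[
\cK(X):=\{c\in\cK:\ \|g_c\|_{2,\nu}\le XD,\ \ \|g_c\|_{r,\nu}\le XZ\},
\]
which does not depend on the sample. The constants below are independent of $X$
and $\epsilon$.

\begin{Lemma}\label{net}
Let $X\ge1$ and $1/M\le\epsilon\le1$. There is $\cN\subset\cK(X)$ with
$\log|\cN|\lesssim\epsilon m$ such that for every $c\in\cK(X)$ some $c^0\in\cN$
satisfies
\[
\|c-c^0\|_2\ll XD_\epsilon,\qquad\|c-c^0\|_s\lesssim XZ(\epsilon m)^{-t/2}.
\]
\end{Lemma}

\begin{proof}
For each of the two norms we split $\cK(X)$ into parts of the required diameter,
the logarithm of the number of parts being $\lesssim\epsilon m$. Then $\cN$ is
obtained by taking one point from each part of the common refinement.

{\it The $\ell_2$ norm.} By \eqref{Bes2} the diameter of $\cK(X)$ is $\ll XD$. So
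it suffices to reach the diameter $XZ\epsilon^{-\varkappa}$. Let
$\mathcal P\subset\cK(X)$ have diameter at most $\delta$, where
$\delta\ge XZ\epsilon^{-\varkappa}\ge D_\epsilon$. Fix $c^1\in\mathcal P$, and let
$n:=\lceil R\epsilon m\rceil$ with $1\le R\le m$. By Lemma~\ref{med}(ii),
\eqref{Lu}, and \eqref{I1}, to each $c\in\mathcal P$ we can assign $G\in\cG_n$
with
\[
\|g_{c-c^1}-G\|_{u,\nu}\lesssim n^{-1/2}\delta^{1-\eta}+1/T
\ll R^{-1/2}\delta\,\epsilon^{1/u-1/2}.
\]
If $c$ and $\tilde c$ receive the same $G$, then
\[
\|g_{c-\tilde c}\|_{u,\nu}\lesssim R^{-1/2}\delta\,\epsilon^{1/u-1/2},\qquad
\|g_{c-\tilde c}\|_{r,\nu}\le2XZ\le2\delta\,\epsilon^{1/r-1/2}.
\]
Define $\vartheta\in(0,1)$ by $1/2=\vartheta/u+(1-\vartheta)/r$. In H\"older's
inequality the powers of $\epsilon$ cancel, and \eqref{Bes2} gives
$\|c-\tilde c\|_2\lesssim R^{-\vartheta/2}\delta$. If $R$ is a large enough power
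of $L$, then $\|c-\tilde c\|_2\le\delta/2$. So $\mathcal P$ splits into at most
$|\cG_n|$ parts of diameter at most $\delta/2$. The diameter of $\cK$ is $\ll1$
and $D_\epsilon\ge m^{-\sigma}$, so $\ll L$ repetitions of this step suffice.

{\it The $\ell_s$ norm.} Let
$\mathcal Fg:=\big(\int\Gamma g\,\overline{\psi_\bk}\,d\mu\big)_{\bk\in Q}$. By
orthonormality and \eqref{dens}, $\mathcal Fg_c=c$ and
$\|\mathcal Fg\|_2\ll\|g\|_{2,\nu}$. For $c\in\cK(X)$ let $g_{c,0}$ be the part of
$g_c$ on $\{|g_c|\le XZ\}$. For $i\ge1$ let $g_{c,i}$ be its part on
$\{2^{i-1}XZ<|g_c|\le2^iXZ\}$. Since $|g_c|\le T$, only $i\ll L$ occur. By
Markov's inequality,
\[
\|g_{c,i}\|_{z,\nu}\ll XZ\,2^{i(1-r/z)},\qquad z\in\{2,q'\}.
\]
For each $i$ apply Lemma~\ref{dual}, with $n=\lceil\epsilon m\rceil$ and the
functions $\psi_\bk/B$, $\bk\in Q$, to the ball of $L_{q'}(\mu)$ that contains all
$\Gamma g_{c,i}$. Take the common refinement of the resulting partitions of
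$\cK(X)$. The logarithm of the number of its parts is $\ll nL^2$. For
$c,\tilde c$ in one part and $e^i:=\mathcal F(g_{c,i}-g_{\tilde c,i})$ we have
\[
\|e^i\|_2\ll XZ\,2^{i(1-r/2)},\qquad\|e^i\|_\infty\ll n^{-1/2}XZ\,2^{i(1-r/q')}.
\]
By the definition of $r$,
$\|e^i\|_s\le\|e^i\|_2^{1-t}\|e^i\|_\infty^t\ll XZn^{-t/2}$. It remains to note
that $c-\tilde c=\sum_ie^i$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T3}]
Let $\chi_\bk:=\min(|\phi_\bk|^q,m)$. Apply \eqref{Ch} to
$\sum_i\chi_\bk(\xi^i)/m$ with $y=2\log T$. With probability at least $1-1/T$ we
obtain
\begin{equation}\label{chi}
\int\chi_\bk\,d\nu_\xi\ll L,\qquad\bk\in Q .
\end{equation}
Let $X\in[1,T^2]$ and $\epsilon\in[1/M,1]$ run over integer powers of $2$. For
each of these $\ll L^2$ pairs take $\cN$ from Lemma~\ref{net} and put
\[
n:=\lceil\epsilon m\rceil,\qquad
\lambda:=L^{C_1}X^{1-\eta}D_\epsilon\epsilon^{-1/2}\ge\zeta,
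\]
where $C_1$ is a large constant. Fix a sample for which \eqref{chi} holds and the
conclusion of Lemma~\ref{lev} holds for all these triples $(\cN,n,\lambda)$.

Let $c$ be admissible, and let $X\ge1$ be the least power of $2$ with
$c\in\cK(X)$. Since $|g_c|\le T$ and $D,Z\ge m^{-\sigma}\ge2/T$, we have
$X\le T^2$. For a given $\epsilon$ take $c^0$ from Lemma~\ref{net} and put
$e:=c-c^0$. With the vectors $\pi^q$, $\pi^{q_*}$ defined by $e$, let
\[
\pi:=\frac{\pi^q+\pi^{q_*}}2,\qquad S:=\sum_{\bk\in Q}(\pi^q_\bk+\pi^{q_*}_\bk)\chi_\bk .
\]
At a given point let $A:=\{\bk\in Q:|\phi_\bk|^q>m\}$. Then
$\sum_{\bk\in A}\pi^q_\bk\le S/m$ and
$\sum_{\bk\notin A}\pi^{q_*}_\bk|\phi_\bk|^q\le S$. Apply Lemma~\ref{hol} to $A$
with $z=q$, and to $Q\setminus A$ with $z=q_*$. This gives
\[
V_{e,\pi}\ll Y_q(e)(S/m)^{1/2-1/q}+Y_{q_*}(e)S^{1/u}.
\]
Note that $t(1-\tau)/2+1-1/q=1/2+\tau\theta$. By \eqref{YY} and Lemma~\ref{net},
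on the set $\{S\le1/\epsilon\}$
\[
\frac{V_{e,\pi}}{\sqrt n}\lesssim(XZ)^{1-\tau}(\epsilon m)^{-1/2-\tau\theta}
+(XD_\epsilon)^{1-\eta}m^{-1/2}\epsilon^{-1/2-1/u}.
\]
By \eqref{I2}, \eqref{I1}, and $\eta<\tau$, the right side is at most
$2X^{1-\eta}D_\epsilon\epsilon^{-1/2}$. These estimates do not involve the sample.
So $C_1$ can be fixed in advance in such a way that $V_{e,\pi}\le\lambda\sqrt n$
on $\{S\le1/\epsilon\}$. By \eqref{chi},
$\nu_\xi\{S>1/\epsilon\}\ll L\epsilon$. Now Lemma~\ref{lev} yields
\[
\nu\{|g_c|>89\lambda\}\le L^{C_2}\epsilon
\]
with a constant $C_2$.

Let $g^*$ be the nonincreasing rearrangement of $|g_c|$ with respect to $\nu$, and
let $y_0:=2L^{C_2}/M$. The last inequality, taken for all $\epsilon$, shows that
\begin{equation}\label{prof}
g^*(y)\lesssim X^{1-\eta}\min\big(Dy^{-1/2},Zy^{-1/r}\big),\qquad y_0\le y\le1 .
\end{equation}
On $(0,y_0)$ we use H\"older's inequality, \eqref{Lu}, \eqref{Bes2}, and the
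equality $D^{-\eta}=M^{1/2-1/u}$. For $1\le z\le q$ they give
\begin{equation}\label{top}
\|g^*\|_{L_z(0,y_0)}\le y_0^{1/z-1/u}\|g_c\|_{u,\nu}\lesssim X^{1-\eta}DM^{1/2-1/z}.
\end{equation}
Recall that $DM^{1/2-1/r}=DM^{-\varkappa}\le Z$. From \eqref{prof} and
\eqref{top} we conclude that
\[
\|g_c\|_{r,\nu}\lesssim X^{1-\eta}Z,\qquad
\|g_c\|_{p,\nu}\lesssim X^{1-\eta}DM^{1/2-1/p}\quad(2\le p\le q).
\]
If $X>1$, then $c\notin\cK(X/2)$, and these bounds with $p=2$ imply
$X\lesssim X^{1-\eta}$. Hence $X\lesssim1$ in every case. Thus all admissible $c$
satisfy
\[
\|g_c\|_{p,\nu}\lesssim DM^{1/2-1/p}=m^{\gamma(1/2-1/p-\sigma+\omega)} .
\]
By \eqref{red} the same bound holds for $\varrho_m^o(\bW(\Psi),L_p)$, uniformly
over orthonormal systems satisfying \eqref{Lq}.
\end{proof}

\end{document}
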